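# False discovery rate of the Benjamini–Hochberg procedure under latent factors: From few to many degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latent factors shared by chi-squared test statistics can push the false discovery rate (FDR) of the Benjamini–Hochberg procedure above its nominal level $\alpha$. We ask whether a large number $k$ of degrees of freedom removes this effect when the number of tests is unrestricted. We assume a fixed number of Gaussian factors, independent Gaussian idiosyncratic errors with variances bounded away from zero, and a fixed $\alpha<1/2$. The largest FDR of the unadjusted procedure, over all numbers of tests, signals and loadings, is then $\alpha+k^{-1/2+o(1)}$. With one factor, the excess over $\alpha$ is asymptotic to
$$\frac{\alpha\log(1/\alpha)}{2\sqrt{\pi e\,k\log k}}.$$
No sparsity, and no relation between $k$ and the number of tests, is required.

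**MSC 2020 subject classifications:** Primary 62J15, 62H15; secondary 62H25, 60E15.

**Keywords and phrases:** Chi-squared distribution, Ehrhard inequality, false discovery rate, latent factor model, maximum principle.

**Contents.** 1 Introduction. 2 Worst-case FDR for chi-squared test statistics. 3 Testing many linear constraints in a linear factor model. 4 Approximate monotonicity of the BH threshold. 5 Concluding remarks. Appendices A–D. References.

## 1. Introduction

Genomic and imaging studies often report one chi-squared statistic for each of a very large number of units, and then apply the Benjamini–Hochberg (BH) procedure ([1]). This controls the FDR under independence and under positive regression dependence ([2]). Neither condition need hold when the units share latent factors. Du and Zhang ([5]), extending the normal theory of [7], approximated the false discovery proportion (FDP) of such statistics. They also showed how to remove the factors using a nearly signal-free subset of the units. They kept the number $k$ of degrees of freedom fixed and left large $k$ for future work.

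The cost of ignoring the factors is now well understood for $k=1$. Dobriban ([4]) showed that BH can exceed its level $\alpha$. Lei ([9]) showed that this happens at every level, and that the worst one-factor FDR is asymptotic to $\alpha\sqrt{\log(1/\alpha)}/(2\sqrt\pi)$ as $\alpha\to0$. Wei ([11]) extended this formula to any fixed number of factors. For chi-squared statistics and $\alpha<1/e$, Theorem 3.5 of [11], which uses the linking argument of [10], gives $\mathrm{FDR}\le e\alpha\log(1/\alpha)$ under arbitrary covariance. This is the best bound we know that is free of the number $m$ of tests, and it does not improve with $k$.

In this article, we ask whether degrees of freedom alone repair the procedure. For fixed $m$ this is plausible, since the statistics become jointly normal and a null statistic is nonnegatively correlated with every other one. But BH examines tail probabilities as small as $\alpha/m$. When $m$ is unrestricted, a central limit theorem says nothing there, and strong signals can move against the nulls.

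We show that the answer is nevertheless yes, uniformly in $m$. The assumptions are a fixed level $\alpha<1/2$, a fixed number of Gaussian factors, and independent Gaussian errors with variances bounded below. For one factor we also find the exact rate, $(k\log k)^{-1/2}$, and its constant.

Our lower bound adapts the construction of [9], in which the nulls have vanishing loadings and blocks of signals select the threshold. The upper bound starts from the leave-one-out formula of [2] and the crossing-point view of BH in factor models ([8]). Symmetric convex sets are used in [11] to control null statistics. The sets needed here also involve the signals, and they are neither symmetric nor exactly convex.

Section 2 states the results, and Section 3 applies them to the linear model of [5]. Section 4 gives the three propositions behind the upper bound, and Section 5 lists open questions. Proofs are in the appendices.

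## 2. Worst-case FDR for chi-squared test statistics

### 2.1. Model and assumptions

As in [5], let
$$W_i=\mu_i+Z\gamma_i+\sigma_i\eta_i\in\mathbb R^k,\qquad |\gamma_i|^2+\sigma_i^2=1,\qquad i=1,\dots,m,\tag{1}$$
with deterministic means $\mu_i\in\mathbb R^k$ and loadings $\gamma_i\in\mathbb R^r$.

**Conditions.**

- C1. All entries of $Z\in\mathbb R^{k\times r}$ and $\eta_1,\dots,\eta_m$ are independent standard normal variables.
- C2. $\sigma_i\ge\sigma_0$ for all $i$, where $\sigma_0\in(0,1)$ is fixed.

C2 corresponds to condition (ii) in Proposition 1 of [5]. The independence in C1 is stronger than the weak dependence allowed there, and matches the factor models of [9] and [11].

We test $\mu_i=0$ with the upper-tail $\chi^2_k$ p-value $P_i$ of $|W_i|^2$. Let $\mathcal I_0$ be the set of the $m_0$ true nulls. BH rejects the $R$ smallest p-values, where $R=\max\{n:P_{(n)}\le\alpha n/m\}$, or $R=0$ if no such $n$ exists. If $V$ of these are true nulls, then $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=E(\mathrm{FDP})$. Write $\mathrm{FDR}^*_{k,r}(\alpha)$ for the supremum of the FDR over all $m$, means and loadings satisfying C1–C2.

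### 2.2. Approximation of the worst-case FDR

**Theorem 1.** *Fix $r\ge1$, $\sigma_0\in(0,1)$, $\alpha\in(0,1/2)$ and $\beta>0$. There is a constant $C$ such that, under C1–C2, for all $k$, $m$, means and loadings,*
$$\mathrm{FDR}\le\frac{m_0}{m}\,\alpha+Ck^{-1/2+\beta}.$$

**Proposition 1.** *For every $r\ge1$ and $\sigma_0,\alpha\in(0,1)$, we have $\mathrm{FDR}^*_{k,r}(\alpha)>\alpha$ for all $k$, and*
$$\liminf_{k\to\infty}\sqrt{k\log k}\,\{\mathrm{FDR}^*_{k,r}(\alpha)-\alpha\}\ge\frac{\alpha\log(1/\alpha)}{2\sqrt{\pi e}}.$$

Thus the exponent $1/2$ in Theorem 1 is optimal. For one factor, Proposition 1 is exact.

**Theorem 2.** *For fixed $\sigma_0\in(0,1)$ and $\alpha\in(0,1/2)$, as $k\to\infty$,*
$$\mathrm{FDR}^*_{k,1}(\alpha)=\alpha+\{1+o(1)\}\frac{\alpha\log(1/\alpha)}{2\sqrt{\pi e\,k\log k}}.$$

The upper bounds are proved in Appendix C, and Proposition 1 in Appendix D.

**Remark 1.** The formula can be read informally as follows. Conditioning on the rejection of a null shifts $S=(|Z|^2-k)/\sqrt{2k}$ by some $\theta$. This raises the probability of a convex set by at most about $\phi(1)\theta/\sqrt{2k}$, and a half-space at distance one from the origin attains this. The FDP, roughly $\alpha e^{\theta S}$, is capped at one. The loss from the cap outweighs the gain once $\theta$ exceeds $\log(1/\alpha)/\sqrt{\log k}$.

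**Remark 2.** The factor-model bounds of [11] replace the conditional null tail ratio at the BH threshold by its supremum over all thresholds. That supremum need not tend to one as $k$ grows. To recover the level $\alpha$, we must determine which thresholds the signals can select.

## 3. Testing many linear constraints in a linear factor model

Consider $Y_i=\mathbf X\boldsymbol\beta_i+\mathbf F\mathbf g_i+\mathbf u_i\in\mathbb R^n$ and the hypotheses $\mathbf A\boldsymbol\beta_i=0$. Here $\mathbf X$ has full column rank and $\mathbf A$ has $k$ linearly independent rows. Suppose that $\mathbf F\in\mathbb R^{n\times r}$ is standard Gaussian and $\mathbf u_i\sim N(0,s_i^2I_n)$, all independent. Suppose also that $v_i=|\mathbf g_i|^2+s_i^2$ is known and $s_i^2\ge\sigma_0^2v_i$.

The connection matrix of [5],
$$\mathcal P=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top\{\mathbf A(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top\}^{-1/2},$$
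has orthonormal columns. Hence $W_i=\mathcal P^\top Y_i/\sqrt{v_i}$ satisfies (1) and C1–C2, and $|W_i|^2$ is the unadjusted Wald statistic. Theorem 1 therefore applies for all $n$ and $m$, without estimating any factor or loading.

## 4. Approximate monotonicity of the BH threshold

From here through Appendix C, $k$ is large and $A=\log k$. Constants depend only on $\alpha,r,\sigma_0,\beta$. We write $\tilde O(y)$ for $O(A^Cy)$, and "neg" for a term that is $O(k^{-p})$ for every $p$. We use one of two parameter choices:
$$(t_1,\delta,b)=\begin{cases}(k^{1/2},\;k^{-1/2+\beta},\;k^{-1+\beta/2}),&r\ge1,\ 0<\beta<1/4,\\(k^{0.52},\;k^{-0.51},\;k^{-1.1}),&r=1.\end{cases}\tag{2}$$
In both, $1/(\delta t_1)$ and $bt_1/\delta$ are negative powers of $k$.

Let $Q(x)=P(\chi^2_k\ge x^2)$, and define $x(t)$ by $Q(x(t))=e^{-t}$. We call $t$ time. With $X_j=|W_j|$, set
$$F_j(t,z)=P\{X_j\ge x(t)\mid Z=z\},\qquad\lambda_j=e^tF_j,\qquad\Lambda=\frac\alpha m\sum_{j=1}^m\lambda_j.$$
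BH scans the times from $L=\log(1/\alpha)$ to $T=\log(m/\alpha)$ and stops roughly when $\Lambda$ reaches one. Note that $\Lambda\le1$ for $t\le L$. Let $R_i$ be the number of rejections after $P_i$ is set to zero, and let $\tau_i=T-\log R_i$.

Put $\bar t=\min(t_1,T)$ and $\omega=c_0\delta/\sqrt{\bar t}$, where $c_0$ is fixed in Lemma 3. Let $\omega_u=\omega$ for $u\le t_1$, and $\omega_u=k^{-10}$ for $u>t_1$. Define
$$N_t^\pm=\{z:\Lambda(u,z)\le1\pm\omega_u\text{ for all }u\in[L,t]\}.$$
These sets are the whole space when $t<L$.

Let $Z_1$ be the first column of $Z$, and let $S=(|Z_1|^2-k)/\sqrt{2k}$. Write $P^s$ for the law given $S=s$, and put
$$H^\pm(t,s)=P^s(N_t^\pm),\qquad\tilde P=\frac1{2A}\int_{-A}^AP^s\,ds,\qquad\varepsilon_k=(2k)^{-1/2}.$$

*Stage I: The curve $\Lambda$ rarely comes close to one without crossing it.*

**Proposition 2.** *For $t\le T$, $\tilde P(N^+_{(1+\delta)t}\setminus N^-_t)=\tilde O(\delta)$.*

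*Stage II: A longer factor can hardly delay the crossing.*

**Proposition 3.** *There are $c_k\to\phi(1)$ such that, with $\psi(p)=\min(c_k,2A^2p)$, for $t\le T$ and $-A\le s\le s'\le A$,*
$$H^-((1+\delta)t,s')\le H^+(t,s)+\varepsilon_k(s'-s)\,\psi(H^+(t,s))\,1_{\{t>t_1\}}+\mathrm{neg}.$$

*Stage III: The same holds for the random threshold.*

Call $\theta:[L,\infty)\to[0,3A]$ a *clock* if it is absolutely continuous and $0\le\theta'(t)\le CA/t$.

**Proposition 4.** *Let $H(t,s)=P^s(\tau_i>t)$. There are remainders $\xi_t(s)\ge0$ such that, for $t\ge L$ and $-A\le s\le s'\le A$,*
$$H(t,s')\le H(t,s)+\varepsilon_k(s'-s)\,\psi(H(t,s))\,1_{\{t>t_1\}}+\xi_t(s)+\xi_t(s').\tag{3}$$
*With $\bar\xi_t=\int_{-A}^A\xi_t(s)\,ds$, every clock satisfies $\int\bar\xi_t\,d\theta(t)=\tilde O(\delta)$. If $T>t_1$, then also $H\le H^-+\xi$.*

The proofs are in Appendix B.

## 5. Concluding remarks

Under C1–C2, with a fixed number of factors and $\alpha<1/2$, many degrees of freedom make factor adjustment asymptotically unnecessary for FDR control, however many tests are made. The results concern only the mean of the FDP. Adjustment remains useful for power and for stabilizing the realized FDP.

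Two directions remain open. First, we have not determined the logarithmic term for $r>1$, nor how fast $r$ may grow with $k$. Second, the proofs use independent errors and known marginal variances. Weakly dependent errors and $F$ statistics would need further ideas.

## Appendix A: Notation and standard facts

The symbols $\phi$ and $\Phi$ denote the standard normal density and distribution function. We put $d=kr$ and give $\mathbb R^{k\times r}$ the Frobenius norm. The vector $U$ is uniform on the unit sphere of $\mathbb R^k$, and $\Psi(s)=Ee^{sU_1}$. The function $\log\Psi$ is convex, and $\Psi(s)\le e^{s^2/(2k)}$.

**Null tails.** Fix $L'\in(\log2,L)$. Let $X\sim\chi_k$ have density $f$. For $t\ge L'$ put $x=x(t)$ and $h=f(x)/Q(x)=dt/dx$. Then $x\ge\sqrt k+c$, and $-(\log f)''\in[1,2]$ beyond the mode. Hence, uniformly in $k$ and $t$,
$$h\asymp x-\sqrt k\asymp x-EX\asymp\sqrt t,\qquad E\{(X-x)^n\mid X\ge x\}\asymp t^{-n/2}\quad(n=1,2).\tag{4}$$

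**Conditional tails.** Drop the index $j$. Let $y=\mu+z\gamma$ and $\rho=|y|$. Let $F$ and $g$ be the survival function and density of $|y+\sigma\eta|$. Then
$$\ell(u):=\frac{g(u)}{f(u)}=\sigma^{-k}\exp\Big\{-\frac{\rho^2+|\gamma|^2u^2}{2\sigma^2}\Big\}\Psi\Big(\frac{\rho u}{\sigma^2}\Big).\tag{5}$$
We have $g\le1/\sigma$, because the law is a mixture of the laws of $\sigma\chi_{k+2n}$. At the point $x$,
$$F_\rho=g\cdot\frac{\Psi'}{\Psi}\Big(\frac{\rho x}{\sigma^2}\Big)\ge\frac{g\rho x}{k+\rho x},\qquad F_{\rho\rho}\ge-\sigma^{-2}.\tag{6}$$
The first inequality uses $\Psi/\Psi'=I_{k/2-1}/I_{k/2}\le k/s+1$, which follows from the Bessel recurrence. The second follows by differentiating the Gaussian density twice.

Lowering $\rho$ by $b$ lowers $|y+\sigma\eta|$ by at most $b$. If $\rho\ge10\sqrt k$ and $x\le2\sqrt k$, then $\ell(x)$ and $1-F$ are at most $e^{-k}$.

Ehrhard's inequality ([6]) says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Applied to translates of a ball, it shows that $\Phi^{-1}(F)$ is convex in $y$.

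Finally, by Lemma 8.1 of [3], each of the events
$$\chi^2_k(\nu)\ge k+\nu+2\sqrt{(k+2\nu)u}+2u,\qquad\chi^2_k(\nu)\le k+\nu-2\sqrt{(k+2\nu)u}\tag{7}$$
has probability at most $e^{-u}$.

## Appendix B: Proofs of Propositions 2, 3 and 4

We begin with three lemmas. Write $\ell_j$ for the ratio (5) of test $j$ at $x(t)$.

**Lemma 1.** *There is $\kappa_t\in(0,1)$ with $\kappa_t\asymp1/t$ such that, for all $j$ and $z$,*
$$\partial_t\lambda_j=\lambda_j-\ell_j\ge\kappa_t(\lambda_j-1)-C|\gamma_j|^2\ell_j\qquad(t\ge L'),\tag{8}$$
$$\partial_t\Lambda+Ct^{-1}\Delta_z\Lambda\ge\kappa_t(\Lambda-\alpha)\qquad(t\ge t_1).\tag{9}$$

**Proof.** The equality in (8) is direct differentiation. Let $p=(\log\ell)'(x)$. By (5) and the convexity of $\log\Psi$,
$$\ell(u)\ge\ell(x)\{1+p(u-x)-C|\gamma|^2(u-x)^2\}.$$
Average this over $X\sim\chi_k$, and then over $X$ given $X\ge x$. With $m_1=x-EX$ and $m_2=E(X-x\mid X\ge x)$, (4) gives
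$$1\ge\ell_j(1-pm_1-C|\gamma|^2t),\qquad\lambda_j\ge\ell_j(1+pm_2-C|\gamma|^2/t).$$
Eliminating $p$ proves (8) with $\kappa_t=m_2/(m_1+m_2)$.

For (9) it suffices to show $\partial_t\lambda_j+Ct^{-1}\Delta_z\lambda_j\ge\kappa_t(\lambda_j-1)$. We have
$$\Delta_z\lambda_j=e^t|\gamma|^2\{F_{\rho\rho}+(k-1)F_\rho/\rho\},\qquad e^tg=h\ell_j.$$
If $F>\Phi(-1)$, then $\ell_j/\lambda_j=g/(hF)\le1/2$, and $\Delta_z\lambda_j\ge-C\lambda_j$ by (6). The left side is then at least $\lambda_j/4$, which suffices.

If $F\le\Phi(-1)$, put $\zeta=\Phi^{-1}(F)$. Convexity of $\zeta$ gives
$$F_{\rho\rho}\ge|\zeta|F_\rho^2/\phi(\zeta)\ge F_\rho^2/(2F).$$
So $\Delta_z\lambda_j\ge0$, which settles the case $\ell_j\le\lambda_j/2$.

In the remaining case $g/F>h/2$. By (6), $(k-1)F_\rho/\rho\ge gx/4$ when $\rho x\le k$, and $F_{\rho\rho}\ge gh/16$ when $\rho x>k$. Thus $\Delta_z\lambda_j\ge ct|\gamma|^2\ell_j$, which absorbs the last term of (8). ∎

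**Lemma 2.** *Let $u\ge t_1$, and suppose $\Lambda(u+A^2,\cdot)\le2$ on a set $B$. On the closed convex hull of $B$, we have $\Lambda(u,\cdot)\le\sup_B\Lambda(u,\cdot)+\mathrm{neg}$.*

**Proof.** By continuity and Carathéodory's theorem, it suffices to treat a convex combination of $z^0,\dots,z^d\in B$. Since $x(u+A^2)-x(u)=o(1)$ and $g\le1/\sigma_0$, the bound $F_j(u,z^l)>1/2$ implies $F_j(u+A^2,z^l)\ge1/4$.

The indices $j$ for which this happens at some $l$ therefore contribute at most $8(d+1)e^{-A^2}$ to $\Lambda(u,\cdot)$. Every other $F_j(u,\cdot)$ is convex on the simplex, because $\Phi^{-1}(F_j)$ is convex and nonpositive there. ∎

For times up to $t_1$ we use dilations $z^\varepsilon=z^\circ+(1+\varepsilon)(z-z^\circ)$, with $0\le\varepsilon\le A^2/\sqrt k$. They are of two types.

- **Type I.** $z^\circ=0$ and $z^\top z\succeq kI/2$.
- **Type II.** $|S(z)|\le A$, and $z^\circ$ is $z$ with its first column replaced by a vector $z_0$ with $|z_0|\le A$. The vector $z_0$ may depend on the other columns.

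Let $y_j^\circ=\mu_j+z^\circ\gamma_j$, and let $\Pi$ project onto the column space of $z-z^\circ$. Call $j$ *aligned* if $|\Pi y_j^\circ|>4A|y_j^\circ|/\sqrt k$. Call $z$ *regular* if
$$\sum_{j\text{ aligned}}F_j(u,z^\circ)\le k^{-20}\sum_jF_j(u,z^\circ)\quad\text{for all }u\in\{L,L+1,\dots\}\cap[L,t_1].$$
Under $P^s$ with $|s|\le A$, and given $z^\circ$, each $j$ is aligned with probability at most $Ce^{-cA^2}$. By Markov's inequality, irregular points have negligible probability, whatever $m$ is.

**Lemma 3.** *If $c_0$ is small enough, the following hold for regular $z$ and $t\le\bar t$.*

*(a) If $z^\varepsilon\in N_t^-$, then $z\in N_t^+$.*

*(b) For type I, if $\varepsilon\ge\delta/\sqrt k$ and $z\notin N_t^-$, then $z^\varepsilon\notin N^+_{(1+\delta)t}$.*

**Proof.** STEP I. Write $\rho_j(z)=|\mu_j+z\gamma_j|$ and $v_j=(z-z^\circ)\gamma_j$. Let $J_1=\{j:\rho_j(z)\ge|y_j^\circ|\}$. Split the other indices into the unaligned ones, $J_2$, and the aligned ones, $J_3$.

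On $J_1$ we have $2y_j^\circ\cdot v_j+|v_j|^2\ge0$, so
$$\partial_\varepsilon\rho_j(z^\varepsilon)^2\ge|v_j|^2.\tag{10}$$

Every unaligned $j$ satisfies $\rho_j(z^\varepsilon)\ge(1-16A^2/k)|y_j^\circ|$. On $J_2$ we also have $|v_j|\le2|\Pi y_j^\circ|$, so $|\partial_\varepsilon\rho_j|=\tilde O(|y_j^\circ|/k)$. It follows that each $j\in J_2$ has one of two properties:

- $\rho_j(z^\varepsilon)\ge\rho_j(z)-b$; or
- $X_j\ge x(t_1)$ with probability $1-\mathrm{neg}$, under both $z$ and $z^\varepsilon$.

For the first choice in (2), the two cases are $|y_j^\circ|\le20\sqrt k$ and its complement. For the second choice, split at $|y_j^\circ|=k^{0.39}$. Above that value, $r=1$ gives $|\gamma_j|=\tilde O(|y_j^\circ|/k)$, so
$$EX_j^2=\rho_j^2+k\sigma_j^2\ge k+k^{0.78}/2.$$
Gaussian concentration then gives the second property, since $x(t_1)\le\sqrt k+Ck^{0.26}$.

Now suppose that $\Lambda(\cdot,z)\le2$ up to a time $u\in[L,\bar t]$. For unaligned $j$ and $x\le x(t_1)$, the tail probability at $x$ under $z^\circ$ is at most twice that at $x-320A^2/\sqrt k$ under $z$. This is seen by splitting at $|y_j^\circ|=20\sqrt k$. The shift changes $Q$ by a factor $1+o(1)$. Regularity therefore gives $\sum_jF_j(u',z^\circ)\le Cme^{-u'}$ at every grid time $u'\le u$. Using the last such time,
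$$\sum_{J_3}F_j(u,z)\le Ck^{-20}me^{-u}.\tag{11}$$

Define $u_0$ by $x(u_0)=x(u)-b$. Then $u-u_0\le Cb\sqrt{\bar t}=o(\omega)$, and so
$$\frac\alpha m\Big\{\sum_{J_1}\lambda_j(u_0,z)+\sum_{J_2}\lambda_j(u_0,z^\varepsilon)\Big\}\ge\Lambda(u,z)-o(\omega).\tag{12}$$

STEP II. If $z\notin N_t^+$, let $u$ be the first time at which $\Lambda(u,z)=1+\omega$. By (10) and (12), $\Lambda(u_0,z^\varepsilon)>1$. This forces $u_0>L$ and proves (a).

STEP III. For (b), let $u$ be the first time in $[L,t]$ at which $\Lambda(u,z)\ge1-\omega$. For $w\in[0,1]$ put $u_w=u_0+c_1\delta\sqrt{u_0}\,w$ and
$$G(w)=\frac\alpha m\Big\{\sum_{J_1}\lambda_j(u_w,z^{w\varepsilon})+\sum_{J_2}\lambda_j(u_w,z^\varepsilon)\Big\}.$$
We differentiate using (8), and control the term $C|\gamma_j|^2\ell_j$ in three cases.

- If $\rho_j\ge10\sqrt k$, the term is at most $Ce^{-k}$.
- If $j\in J_2$ and $\rho_j<10\sqrt k$, then $|\gamma_j|^2=\tilde O(1/k)$. By (8), $\ell_j\le2(\lambda_j+1)$, so the term is $o((\lambda_j+1)/u_0)$.
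- If $j\in J_1$ and $\rho_j<10\sqrt k$, then (6) and (10) show that the motion of $z^{w\varepsilon}$ adds at least $c\sqrt{u_0}\,\varepsilon\sqrt k\,|\gamma_j|^2\ell_j$ to $d\lambda_j/dw$. For small $c_1$, this dominates $c_1\delta\sqrt{u_0}\,C|\gamma_j|^2\ell_j$.

Hence $G'\ge c_2\delta/\sqrt{\bar t}$ whenever $G\ge3/4$, where $c_2$ does not depend on $c_0$. Take $c_0=c_2/4$. By (12),
$$\Lambda(u_w,z^\varepsilon)\big|_{w=1}\ge G(1)>1+\omega.$$
This time exceeds $L$, and it is at most $(1+\delta)t$ when $c_1$ is small. ∎

**Proof of Proposition 2.** *Times up to $t_1$.* Let $B$ consist of the points of $N^+_{(1+\delta)t}\setminus N^-_{t\wedge t_1}$ that are regular for type I and satisfy $\|z^\top z-kI\|\le CA\sqrt k$. These restrictions remove negligible $\tilde P$-mass.

By Lemma 3(b), two points of $B$ on one ray differ by a factor less than $q=1+\delta/\sqrt k$. So $B\subset B'\setminus qB'$, where $B'=\bigcup_{a\ge1}aB\supset qB'$. Thus $\tilde P(B)$ is at most the total variation distance between $\tilde P$ and its dilate by $q$, which is $O(\delta)$.

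*Times beyond $t_1$.* Let $K$ be the closed convex hull of $N^+_{(1+\delta)t}$. By Lemma 2, $\Lambda\le1+2k^{-10}$ on $(t_1,(1+\delta/2)t]\times K$.

Suppose $\Lambda(u,z)>1-k^{-10}$ for some $u\in(t_1,t]$, and suppose $K$ contains the ball of radius $k^{-4}$ about $z$. Maximize
$$\Lambda(u',z')-4k^{-10}\Big\{\frac{2(u'-u)}{\delta u}+k^8|z'-z|^2\Big\}$$
over $u'\in[u,(1+\delta/2)u]$ and $z'$ in that ball. The maximum is attained neither at the last time nor on the boundary sphere. At the maximizer, therefore,
$$\Lambda>1-k^{-10},\qquad u'\,\partial_t\Lambda\le16k^{-10}/\delta,\qquad\Delta_z\Lambda\le8d/k^2.$$
This contradicts (9).

So every remaining point lies in $\{z\in K:z+v\notin K\}$ for one of the $2d$ signed coordinate vectors $v$ of length $\sqrt d\,k^{-4}$. That set is contained in $K'\setminus(K'-v)$, where $K'=K-[0,\infty)v$. Its measure is at most the total variation distance between $\tilde P$ and its translate by $v$.

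This distance is $O(\sqrt k\,|v|)$. Indeed, the first column has density proportional to $|z_1|^{2-k}$ on a shell of width of order $A$, and the other columns are Gaussian. Summing over $v$ gives $O(k^{-2})$. ∎

**Proof of Proposition 3.** Condition on all columns but the first; concavity of $\psi$ permits averaging afterwards. Let $\varrho\le\varrho'$ be the radii corresponding to $s\le s'$. Then $\log(\varrho'/\varrho)=\{1+o(1)\}\varepsilon_k(s'-s)$. If $t\le t_1$, project radially and apply Lemma 3(a) with $z_0=0$.

For $t>t_1$, let $K$ be the first-column section of the closed convex hull of $N^-_{(1+\delta)t}$. Let $z_0$ be its point nearest the origin, and put $a=|z_0|$. If $K$ is empty or $a>A$, the left side is negligible.

Otherwise, project the outer sphere onto the inner one from $z_0$. A point $z'$ of the section of $N^-_{(1+\delta)t}$ maps to a point $z\in K$. If $z$ is regular, it lies in $N_t^+$: Lemma 3(a) covers times up to $t_1$, and Lemma 2 covers later times. We may discard the negligible set where $z'\cdot z_0>A^2$. Then
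$$a^2\le z\cdot z_0\le A^2,\qquad z'\cdot z_0\le\{1+o(1)\}\,z\cdot z_0.$$

It remains to compare the measures. Let the ray from $z_0$ in direction $v$ meet the sphere of radius $\varrho$ at $z=z_0+Dv$. The uniform law of $z$ gives $v$ the density $(D/\varrho)^{k-1}\varrho/(z\cdot v)$. The last factor is nonincreasing in $\varrho$, and
$$\varrho\,\partial_\varrho\log(D/\varrho)=\frac{z\cdot z_0}{\varrho^2-z\cdot z_0}.$$
So the ratio of the outer density to the inner density is at most $1+\{1+o(1)\}\varepsilon_k(s'-s)\,z\cdot z_0$. In particular, irregular points remain negligible.

The integral of $z\cdot z_0$ over the image is at most $A^2$ times its probability. It is also at most
$$aE(\varrho U_1;\varrho U_1\ge a)\le\{1+o(1)\}\,a\phi(0)e^{-(k-1)a^2/(2\varrho^2)}\le\phi(1)+o(1).\qquad∎$$

**Proof of Proposition 4.** Let $\omega_*=\omega$ if $T\le t_1$, and $\omega_*=k^{-10}$ otherwise. Put $n_0=A^2/\omega_*^2$ and choose $t_*\in[T-\log n_0-1,\,T-\log n_0]$. Then $T-t_*\le CA$.

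Say that rank $n$, whose time is $T-\log n$, is *crossed* if at least $n-1$ of the $X_j$ with $j\ne i$ reach $x(T-\log n)$. Then $\tau_i>t$ exactly when no rank with time at most $t$ is crossed.

STEP I: $t\le t_*$. The relevant ranks are at least $n_0$. If $z\in N_t^-$, each has expected count at most $(1-\omega_*)n$. If $\Lambda(u,z)>1+\omega_*$ for some $u\le t$, the rank $n=\lceil e^{T-u}\rceil$ has expected count at least $(1+\omega_*)(n-1)-1$.

The tests are conditionally independent, and $\sum_{n\ge n_0}e^{-c\omega_*^2n}$ is negligible. Chernoff's bound therefore gives
$$1_{N_t^-}(z)-\mathrm{neg}\le P(\tau_i>t\mid Z=z)\le1_{N_t^+}(z)+\mathrm{neg}.\tag{13}$$
The map $p\mapsto p+\varepsilon_k(s'-s)\psi(p)$ is increasing and 2-Lipschitz. So Proposition 3 yields (3) with
$$\xi_t(s)=2\{H^+(t/(1+\delta),s)-H^-(t,s)\}+\mathrm{neg}.$$
Let $G(t)=\tilde P(N_t^-)$. By Proposition 2,
$$\bar\xi_t\le4A\{G(t/(1+\delta)^2)-G(t)\}+\tilde O(\delta).$$
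Since $G$ is monotone, the term in braces has integral at most $2\delta$ against $dt/t$. This gives the required bound for every clock.

STEP II: $t>t_*$. For $t\ge T$ we have $H=0$ and take $\xi=0$. Every clock gives the interval $(t_*,T)$ mass $\tilde O(1/T)$. If $T>t_1$, we can therefore take $\xi=1$ there.

Suppose now that $T\le t_1$. By Proposition 2 and averaging over its unit interval, $t_*$ can be chosen so that
$$\tilde P(N^+_{t_*}\setminus N^-_{t_*})=\tilde O(\delta T).\tag{14}$$
Let $\pi_t(z)$ be the conditional probability that no rank with time in $(t_*,t]$ is crossed. We claim that, for regular $z\in N^+_{t_*}$ and type II dilations with $z_0=0$,
$$\pi_t(z^\varepsilon)\le\pi_t(z)+\tilde O(bT/\delta).\tag{15}$$

The event is decreasing in the $X_j$. It depends only on their values censored below at $x(t_*\vee L)$ and above at $x(T)$. Under $z$, the expected number of $X_j$ above the lower censoring point is $O(n_0)$.

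Indices in $J_1$ increase stochastically. Indices in $J_3$ cost $O(k^{-20}n_0)$ by (11). There are $O(n_0)$ indices in $J_2$ with the second property, and their cost is negligible.

For the remaining indices, $\rho_j$ falls by at most $b$. A censored $X_j$ with exceedance probability $F$ has Fisher information at most $CF\log(e/F)$ about $\rho_j$, because its score is a conditional expectation of a $N(0,\sigma_j^{-2})$ variable. These informations sum to $O(n_0T)$. The total variation cost is thus $O(b\sqrt{n_0T})$, which proves (15).

By (13), $P(\tau_i>t\mid z)$ lies between $\pi_t1_{N^-_{t_*}}$ and $\pi_t1_{N^+_{t_*}}$, up to negligible terms. Lemma 3(a) and (15) now give (3) with
$$\xi_t(s)=P^s(N^+_{t_*}\setminus N^-_{t_*})+\tilde O(bT/\delta).$$
By (14), its integral against a clock is $\tilde O(\delta+b/\delta)=\tilde O(\delta)$. ∎

## Appendix C: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Hypothesis $i$ is rejected exactly when $X_i\ge x(\tau_i)$, and then $R=R_i$. By conditional independence, for any event $\mathcal G$ determined by $Z$,
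$$E(\mathrm{FDP};\mathcal G)=\frac\alpha m\sum_{i\in\mathcal I_0}E\{\lambda_i(\tau_i,Z);\mathcal G\}.\tag{16}$$
Take $\mathcal G=\{\|Z^\top Z-kI\|\le A\sqrt{2k}\}$, whose complement is negligible. A null with $\gamma_i=0$ has $\lambda_i=1$. For any other null, rotate $\mathbb R^r$ so that $\gamma_i$ lies along the first axis. Its term in (16) is at most
$$M_i=E\{\lambda_i(\tau_i,Z);|S|\le A\}.$$

Given $X_i=x(t)$, we have $|Z_1|^2\sim\sigma_i^2\chi^2_k(|\gamma_i|^2x(t)^2/\sigma_i^2)$. Thus $S$ has mean
$$\theta_i(t)=\varepsilon_k|\gamma_i|^2\{x(t)^2-k\}>0,$$
and $0\le(\log\theta_i)'\le C/t$ by (4). Denote the conditional density of $S$ by $p_\theta$, where $\theta$ is this mean. Denote its unconditional density by $p$.

Differentiating the Poisson mixture for the non-central law gives $\partial_\theta p_\theta=-w_\theta'$. Here $w_\theta$ is the density obtained by replacing $\chi^2_k$ with $\chi^2_{k+2}$. It is unimodal, by the monotone likelihood ratio property of $p_\theta$.

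Both characteristic functions are bounded by $(1+2\sigma_0^4u^2/k)^{-k/4}$, so both densities and their derivatives are bounded. In particular, $p_\theta(s)^2\le C\int_{-\infty}^sp_\theta$. With (7) and stochastic monotonicity, this gives
$$\sup_{\theta\ge\bar\theta}p_\theta(s)\le Ce^{-c(\bar\theta-s)^2}\qquad(s\le\bar\theta,\ 0\le\bar\theta\le3A).\tag{17}$$
Similarly, $w_\theta$ is negligible on $(-\infty,-A]$.

By Bayes' formula, $\lambda_i(t,Z)=E_{\mathcal E}\,p_{\theta_i(t+\mathcal E)}(S)/p(S)$, where $\mathcal E$ is an independent standard exponential variable. Fix $\mathcal E$ and use the clock $\theta(t)=\theta_i(t+\mathcal E)\wedge3A$. By (17), this truncation has negligible cost. We have
$$\int_{-A}^AE^s\{p_{\theta(\tau_i)}(s)\}\,ds\le1+\int D(t)\,d\theta(t),\qquad D(t)=-\int_{-A}^Aw'_{\theta(t)}(s)H(t,s)\,ds.\tag{18}$$

Extend $H$ and $\xi$ by zero outside $[-A,A]$, and write $\{w_{\theta(t)}\ge y\}=[a_y,b_y]$. Then
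$$D(t)=\int\{H(t,b_y)-H(t,a_y)\}\,dy,$$
$$\int(b_y-a_y)\,dy=1,\qquad\int\{\xi_t(a_y)+\xi_t(b_y)\}\,dy\le C\bar\xi_t.$$
The levels with $a_y<-A$ have negligible measure, and those with $b_y>A$ contribute nonpositively. Applying (3) to the others gives
$$D(t)\le c_k\varepsilon_k1_{\{t>t_1\}}+C\bar\xi_t+\mathrm{neg}.\tag{19}$$
Hence $M_i\le1+\tilde O(\varepsilon_k+\delta)$. Use the first choice in (2). Since $\beta$ can be taken arbitrarily small, the theorem follows. ∎

**Proof of Theorem 2.** By Proposition 1, only the upper bound is needed. Use the second choice in (2), so that $\tilde O(\delta)=o(\varepsilon_k/\sqrt A)$.

If $T\le t_1$, then (19) and $D(t)=0$ for $t\ge T$ already suffice. We may therefore assume $T>t_1$ and $\mathrm{FDR}\ge\alpha$. Theorem 1 then gives $m_0/m\to1$.

Fix $\beta\in(0,1)$, and put $s_1=\sqrt{(1-\beta)A}$ and $p_*=A^{-5}$. Let $t^\circ$ be the supremum of the $t\in[t_1,T)$ such that $H^-(t,s)\ge p_*$ for some $s\in[s_1,A]$. Set $t^\circ=t_1$ if there is none.

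If $t\ge t_1$ and $\theta=\theta_i(t)\le3A$, then $|\gamma_i|^2=\tilde O(t_1^{-1/2})$. Fourier inversion shows that $p_\theta$ and $w_\theta$ are within $O(k^{-1/2})$ of a normal density with mean $\theta$ and variance $1+O(k^{-1/5})$. Therefore
$$p_\theta(s),\ w_\theta(s)=\{1+o(1)\}\phi(s-\theta)\qquad(|s-\theta|\le s_1).\tag{20}$$
The same holds for $p$, with $\theta=0$.

STEP I: *There is almost no gain after $t^\circ$.* Let $t>t^\circ$ with $\theta(t)<3A$, and put $Y=\{y:H(t,a_y)>3p_*\}$. If $Y$ has measure at most $A^{-5}$, then (3) and the form of $\psi$ give
$$D(t)\le C\varepsilon_kA^{-3}+\tilde O(\bar\xi_t).\tag{21}$$

Otherwise there is $y_0\in Y$ with $y_0\ge A^{-5}/2$ and $\xi_t(a_{y_0})=\tilde O(\bar\xi_t)$. Put $y_1=k^{-1/2+\beta/4}$, and let $y\in[y_1/2,y_1]$. By (20), $b_y\ge s_1$, so $H(t,b_y)\le p_*+\xi_t(b_y)$. Also $-A\le a_y\le a_{y_0}$, so (3) gives
$$H(t,a_y)\ge2p_*-\xi_t(a_y)-\xi_t(a_{y_0}).$$
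Up to remainders, these levels contribute at most $-p_*y_1/2$ to $D(t)$, and all other levels at most $\varepsilon_k$. Since $p_*y_1\gg\varepsilon_k$, (21) holds in this case too.

If $t^\circ=t_1$, the proof is complete. Otherwise put $\theta_i^\circ=\theta_i(t^\circ)$. The event $\mathcal E>A^2$ is negligible, so (18), (19) and (21) give
$$M_i\le1+\{\phi(1)+o(1)\}\,\varepsilon_k\min(\theta_i^\circ,3A)+o(\varepsilon_k/\sqrt A).\tag{22}$$

STEP II: *Few nulls have $\theta_i^\circ>s_1$.* Let their number be $qm$. Apply (16) with $\mathcal G=\{-A\le S\le s_1/4\}$, whose complement has probability $O(k^{-c})$. Every term is at most $1+O(k^{-c})$.

Fix one of these $qm$ nulls and fix $\mathcal E$. Put $\bar\theta=3s_1/4$. By (17), outcomes with $\theta_i(\tau_i+\mathcal E)\ge\bar\theta$ contribute $O(k^{-c})$. If $\theta_i(L+\mathcal E)\ge\bar\theta$, there are no other outcomes.

Otherwise define $u$ by $\theta_i(u+\mathcal E)=\bar\theta$. Applying (18) and (19) with the clock stopped at $\bar\theta$ bounds the contribution of the other outcomes by
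$$1+O(k^{-c})-\int_{-A}^Ap_{\bar\theta}(s)H(u,s)\,ds.$$
Since $(\log\theta_i)'\le C/t$, we have $u\le(1-c)t^\circ$. Hence $u\le t_*$ and $(1+\delta)^2u<t^\circ$.

Proposition 3 and the definition of $t^\circ$ give $H^+((1+\delta)u,s)\ge p_*/2$ on $[-A,s_1]$. By Proposition 2 and (13), the last integral is at least $p_*/4$. Consequently
$$\alpha\le\mathrm{FDR}\le\alpha(1-qp_*/4)+O(k^{-c}),$$
and $q=\tilde O(k^{-c})$.

STEP III: *The other nulls have a small average shift.* Let $\operatorname{avg}$ denote the average over these $\{1-o(1)\}m$ nulls. For $t<t^\circ$, the set $N_t^-$ contains a point with $S\ge s_1$. At that point $\Lambda\le1$, and each null $\lambda_i$ is nondecreasing in $S$. Letting $t\uparrow t^\circ$ and using (20), we obtain
$$\operatorname{avg}\exp\{\theta_i^\circ s_1-(\theta_i^\circ)^2/2\}\le\{1+o(1)\}/\alpha.$$
Because $\theta_i^\circ\le s_1$, the average of $e^{\theta_i^\circ s_1/2}$ is bounded, so $\operatorname{avg}(\theta_i^\circ)^2\to0$. Jensen's inequality then gives $\operatorname{avg}\theta_i^\circ\le\{L+o(1)\}/s_1$.

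With (16) and (22), this yields
$$\mathrm{FDR}\le\alpha+\{1+o(1)\}\frac{\alpha L\phi(1)}{\sqrt{2(1-\beta)k\log k}}.$$
Let $\beta\downarrow0$, and note that $\phi(1)/\sqrt2=1/(2\sqrt{\pi e})$. ∎

## Appendix D: Proof of Proposition 1

It suffices to use one factor $Z\in\mathbb R^k$. Write $Z^{(1)}$ for its first coordinate. Fix $k$ and $c>0$, put $\gamma=\sqrt{1-\sigma_0^2}$, and let $B$ be large. Set $x_2=cB^2$, and use three blocks.

| Block | Limiting fraction | Mean | Loading |
|---|---|---|---|
| 1 | $w_1=\exp\{-(B-\gamma)^2/(2\gamma^2)\}$ | $(-B,0,\dots,0)$ | $\gamma$ |
| 2 | $w_2=4Q(x_2)/\alpha$ | $(x_2,0,\dots,0)$ | $0$ |
| Nulls | $1-w_1-w_2$ | $0$ | $B^{-2}$ |

We condition on $Z=z$, let $m\to\infty$, and then let $B\to\infty$. Here tail ratios are indexed by $x$ rather than by $t$.

By the Glivenko–Cantelli theorem, if the limiting $\Lambda$ exceeds one at $\bar x$, the BH critical value $\hat x$ is eventually at most $\bar x$. Since $R=mQ(\hat x)/\alpha$, the FDP is asymptotically the null part of $\Lambda$ at $\hat x$. It is also asymptotically one minus the non-null part.

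By Bayes' formula, the null tail ratio tends to
$$\Theta_a(z)=e^{-a^2/2}\Psi(a|z|)$$
whenever $x/B^2\to a$. In block 1, $\rho=B-\gamma z^{(1)}+O(1/B)$. By (5), the tail ratio of this block is at most $\sigma_0^{-k}e^{\rho^2/(2\gamma^2)}$ at every $x$. At $x=\rho/\gamma^2$, the bound $F\ge\Phi((\rho-x)/\sigma_0)$ shows that it is at least $\exp\{\rho^2/(2\gamma^2)-O(\log B)\}$.

If $z^{(1)}<1$, block 1 therefore forces $\hat x=O(B)$, and the FDP tends to $\alpha\Theta_0(z)=\alpha$.

If $z^{(1)}>1$, block 1 is negligible at every $x$, and block 2 forces $\hat x\le x_2$. On $x\le x_2-1$ the non-null part of $\Lambda$ tends to zero. On $[x_2-1,x_2]$ the null part tends to $\alpha\Theta_c(z)$. So the limiting FDP is at least $\min\{1,\alpha\Theta_c(z)\}$.

The function $\Theta_c$ is the density of the law $P_c$ of $Z+cU$ relative to that of $Z$. Fatou's lemma gives
$$\frac{\mathrm{FDR}^*_{k,r}(\alpha)}{\alpha}\ge1+E\Phi(cU_1-1)-\Phi(-1)-P_c(\Theta_c>1/\alpha).$$
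Write $c^2=\theta\sqrt{2k}$. Taylor's formula gives
$$E\Phi(cU_1-1)-\Phi(-1)=\phi(1)\theta/\sqrt{2k}+O(\theta^2/k).$$
Also $\Theta_c\le e^{\theta S}$, so the last probability is at most $P_c(S>L/\theta)$.

For fixed $k$, (7) shows that this probability is $o(\theta)$ as $\theta\to0$. Hence $\mathrm{FDR}^*_{k,r}(\alpha)>\alpha$.

For $k\to\infty$, take $\theta=(1-\beta)L/\sqrt{\log k}$ with $\beta\in(0,1)$. By (7), the probability is at most $k^{-1/\{2(1-\beta)^2\}+o(1)}$, which is $o((k\log k)^{-1/2})$. Letting $\beta\downarrow0$ completes the proof. ∎
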